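\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Optimal Type II Relaxation of the $\ell_0$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell_0$ penalty creates a local minimum on essentially every support. Exact relaxations remove some of these minima while keeping the global one, but the standard constructions are separable and ignore correlations among dictionary columns. Wipf and Wu suggested that the non-separable penalties of empirical Bayesian (Type II) estimation could do far better, and left the question open. We determine how much better they can do. Replacing the Type II log-determinant by the effective number of parameters gives a concave penalty that can be evaluated by convex programming. It is exact, without any limiting operation, for every dictionary and every likelihood of bounded curvature. We characterize its local minima, which for Gaussian likelihoods are the stopping points of stepwise regression. We then prove that it is the smallest function of the coefficient magnitudes that is exact for any number of responses, so no other such penalty removes any of these minima. It can have one local minimum where every separable exact relaxation has $2^{m-1}$. For logistic regression with a class of arbitrarily ill-conditioned Gaussian designs, all local minima that improve on the null model attain the fast rate $k\log m/n$, and under a signal strength condition there is only one. On a design in the same class, every concave Type I penalty has a local minimum with error of order $1/\sqrt n$.
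\end{abstract}

\section{Introduction}

Consider a dictionary $\Phi\in\R^{n\times m}$ with nonzero columns $\phi_i$, and coefficients $X\in\R^{m\times L}$ with rows $x_i$. Here $L$ is the number of responses. The usual sparse linear model has $L=1$, in which case we use lower case letters for vectors. Let $|X|\triangleq(\|x_1\|,\dots,\|x_m\|)$, and let $\|X\|_0$ count the nonzero rows. Unmarked norms are Euclidean or Frobenius. For $\lambda>0$, best subset selection minimizes
\begin{equation}\label{eq:L0}
\cL_0(X)\triangleq\psi(\Phi X)+\lambda\|X\|_0 ,
\end{equation}
where $\psi$ is a differentiable negative log-likelihood. We call $R(V)\triangleq-\frac12\nabla\psi(V)$ the residual, and assume throughout that
\begin{equation}\label{eq:curv}
\psi(V')\le\psi(V)-2\langle R(V),V'-V\rangle+\|V'-V\|^2\qquad\text{for all }V,V'.
\end{equation}
Any loss with a Lipschitz gradient satisfies (\ref{eq:curv}) after rescaling. The Gaussian loss $\|Y-V\|^2$ satisfies it with equality. The logistic loss
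\begin{equation}\label{eq:logit}
\psi(v)=8\sum_{t=1}^n\left[\log(1+e^{v_t})-y_tv_t\right],\qquad y_t\in\{0,1\},
\end{equation}
satisfies it strictly whenever $v'\ne v$.

Minimizing (\ref{eq:L0}) is NP-hard \cite{Nat}, and the maximum likelihood fit on any support is a local minimum. An \emph{exact relaxation} replaces $\lambda\|X\|_0$ by a continuous penalty that preserves the global solution and eliminates some of the local ones. The basic example is the CEL0 penalty \cite{CEL0},
\begin{equation}\label{eq:cel0}
\sum_i\Big[\lambda-\big(\sqrt\lambda-\|\phi_i\|\,|x_i|\big)_+^2\Big].
\end{equation}
It is the extreme member of the class of separable exact penalties \cite{Unified} and an instance of the quadratic envelope \cite{Carlsson}. It has since been extended to logistic and other likelihoods \cite{Brex,BrexPath}. Such penalties treat each column in isolation. Non-separable penalties that adapt to correlations do exist \cite{Trace,GMC}, but they do not reproduce the minimizers of (\ref{eq:L0}). Boolean relaxations \cite{Combss} act on inclusion variables rather than through a coefficient penalty.

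Type II estimation \cite{MacKay,Tipping} is another source of non-separable penalties. Each coefficient is given a Gaussian prior with variance $\gamma_i$, and the variances are learned after the coefficients are integrated out. With unit noise variance, this is equivalent to using the penalty \cite{WRN}
\begin{equation}\label{eq:typeII}
\inf_{\gamma>0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log\det\Sigma_\gamma,\qquad\Sigma_\gamma\triangleq I+\Phi\diag(\gamma)\Phi^T .
\end{equation}
In contrast, ordinary MAP (Type I) estimation uses a separable penalty $\sum_ip(|x_i|)$. Wipf and Wu \cite[Theorem 5]{WW} combined a rescaled version of (\ref{eq:typeII}) with the logistic likelihood and argued that a limiting choice of parameters selects the $\ell_0$ support. They proposed for future research that Type II penalties might imitate the $\ell_0$ norm with far fewer local minima.

We settle this question by finding the best penalty of this kind. Section~\ref{sec:exact} constructs it and proves exactness. Section~\ref{sec:local} identifies its local minima, and Section~\ref{sec:opt} shows that they cannot be removed by other exact penalties. Section~\ref{sec:class} applies these results to classification with highly correlated features and establishes a statistical separation from Type I. Proofs are collected in the supplementary material.

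\section{An Exact Type II Penalty}\label{sec:exact}

For an index set $S$, let $P_S$ project onto the range of $\Phi_S$, and put $P_S^\perp\triangleq I-P_S$ and $G_S\triangleq\Phi_S^T\Phi_S$. We call $S$ \emph{independent} if $\det G_S>0$. A central quantity is
\[
d_j(S)\triangleq\|P^\perp_{S\setminus\{j\}}\phi_j\|,
\]
the distance of column $j$ from the span of the other selected columns. If $S$ is independent and $j\in S$, then $d_j(S)^{-2}=[G_S^{-1}]_{jj}$.

The log-determinant is poorly suited to exact relaxation. To make it approach $\lambda\|x\|_0$, one sends the noise variance $\alpha$ to zero and multiplies the penalty by $\lambda/\log(1/\alpha)$. At a point with support $S$, the slope in $|x_j|$ for $j\notin S$ is then at least $2\lambda d_j(S)/(\sqrt\alpha\log(1/\alpha))$. This diverges, so zero coefficients become trapped again. A different function of $\Sigma_\gamma$ avoids the limit.

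\textbf{\textit{The Penalty in $\gamma$-Space}}: Define
\begin{equation}
D(\gamma)\triangleq\sum_i\frac{\partial\log\det\Sigma_\gamma}{\partial\log\gamma_i}=n-\tr\Sigma_\gamma^{-1}.
\end{equation}
This is MacKay's effective number of parameters \cite{MacKay}. Its summands are the auxiliary variables in the min-max description of the RVM updates in \cite[Theorem 1]{WW}. We use $\lambda D(\gamma)$ in place of $\log\det\Sigma_\gamma$, which amounts to Type II estimation under a non-factorial hyperprior. The motivation is the identity
\begin{equation}\label{eq:mix}
\tr\big(Y^T\Sigma_\gamma^{-1}Y\big)+\lambda D(\gamma)=\sum_Sp_\gamma(S)\Big[\|P_S^\perp Y\|^2+\lambda|S|\Big],\qquad
p_\gamma(S)\triangleq\frac{\det G_S\prod_{i\in S}\gamma_i}{\det\Sigma_\gamma}.
\end{equation}
Thus the modified Type II cost is the average $\ell_0$ cost of a random subset. The projection formula behind (\ref{eq:mix}) is known from determinantal sampling \cite{MDK,DKM}, and fixed-size determinantal averages were applied to sparse regression in \cite{Shu}. Our contribution concerns the coefficient penalty that it induces.

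\textbf{\textit{The Penalty in $x$-Space}}: For $a\in[0,\infty)^m$, set
\begin{equation}\label{eq:g}
g(a)\triangleq\inf_{\gamma>0}\ \sum_i\frac{a_i^2}{\gamma_i}+\lambda D(\gamma),\qquad\cL_g(X)\triangleq\psi(\Phi X)+g(|X|).
\end{equation}
The function $g$ depends only on $\Phi$ and $\lambda$.

\begin{thm}\label{thm:exact}
The following hold for every dictionary.

(a) With $w_i$ denoting the rows of $W\in\R^{m\times n}$,
\begin{equation}\label{eq:dual}
g(a)=\lambda n-\min\Big\{\big\|\sqrt\lambda I-\Phi W\big\|^2:\ \|w_i\|\le a_i\text{ for all }i\Big\}.
\end{equation}
The function $g$ is continuous, concave and non-decreasing, and $0\le g(a)\le\lambda\|a\|_0$.

(b) For every $X$ there is an $X'$ with $\cL_0(X')\le\cL_g(X)\le\cL_0(X)$. Hence the two costs have the same infimum, and every global minimizer of $\cL_0$ minimizes $\cL_g$.
\end{thm}

By (\ref{eq:dual}), evaluating $g$ is a second-order cone program. It measures how much of the identity matrix the dictionary can reproduce when column $i$ has budget $a_i$. For orthogonal columns, $g$ reduces to (\ref{eq:cel0}). By concavity, $\cL_g$ is amenable to iterative reweighted $\ell_1$ minimization.

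\section{Local Minima}\label{sec:local}

\begin{defn}
\emph{Stable Points:} Let $X$ have support $S$ and residual $R=R(\Phi X)$. We call $X$ \emph{stable} if $S$ is independent, $\Phi_S^TR=0$, and
\begin{equation}\label{eq:stable}
\|x_i\|\,d_i(S)\ge\sqrt\lambda\quad(i\in S),\qquad\quad\|\phi_j^TR\|\le\sqrt\lambda\,d_j(S)\quad(j\notin S).
\end{equation}
It is \emph{strictly stable} if all these inequalities are strict.
\end{defn}

Two boundary cases need attention. The first is a tie between subsets. We call the problem \emph{nondegenerate} if either (\ref{eq:curv}) is strict for $V'\ne V$, or $\psi$ is Gaussian and $\lambda$ differs from the finitely many numbers $\|P_S^\perp Y\|^2-\|P_{S\cup\{j\}}^\perp Y\|^2$. Logistic problems are always nondegenerate.

The second is that $g$ saturates on linearly dependent columns. Let $\rho(\Phi)$ be the smallest rank of a dependent set of columns, with $\rho(\Phi)=\infty$ if there is none. An overcomplete dictionary in general position has $\rho(\Phi)=n$.

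\begin{thm}\label{thm:local}
At every stable point, $\cL_g=\cL_0$. Furthermore:

(a) If $\psi$ is convex, every strictly stable point is a local minimum of $\cL_g$.

(b) If the problem is nondegenerate, every local minimum $X$ of $\cL_g$ with $g(|X|)<\lambda\rho(\Phi)$ is stable.
\end{thm}

In particular, under the conditions of (b), a global minimizer of $\cL_g$ also minimizes $\cL_0$. The coefficient values agree as well as the support. In general position, the restriction in (b) excludes only the points where $g$ takes its maximum value $\lambda n$.

For the Gaussian loss, $\|x_i\|^2d_i(S)^2$ is the increase in error when feature $i$ is dropped and the others are refitted. Likewise $\|\phi_j^TR\|^2/d_j(S)^2$ is the decrease when feature $j$ is added. The stable points are therefore the stopping points of stepwise regression \cite{Efroymson} with threshold $\lambda$. For other likelihoods, (\ref{eq:stable}) applies the same tests to the quadratic bound (\ref{eq:curv}).

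\section{Optimality}\label{sec:opt}

We next ask whether another hyperprior could do better. Every penalty of the form $\inf_\gamma\sum_i\|x_i\|^2/\gamma_i+F(\gamma)$ is a function of $|X|$, so we compare $g$ with all such functions.

\begin{defn}
\emph{Exact Penalties:} A function $\tilde g:[0,\infty)^m\to\R$ with $\tilde g(0)=0$ is \emph{exact for $L$ responses} if, for every $Y\in\R^{n\times L}$, each minimizer of $\|Y-\Phi X\|^2+\lambda\|X\|_0$ also minimizes $\|Y-\Phi X\|^2+\tilde g(|X|)$.
\end{defn}

The competitor $\tilde g$ may depend on $\Phi$ and $\lambda$ in any way, and need not be continuous or tractable. By Theorem~\ref{thm:exact}, $g$ is exact for every number of responses.

\begin{thm}\label{thm:opt}
(a) If $\tilde g$ is exact for $n+1$ responses, then $\tilde g\ge g$ everywhere. Moreover, for every $L$ and $\psi$, each stable local minimum of $\cL_g$ is a local minimum of $\psi(\Phi X)+\tilde g(|X|)$.

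Now suppose only that $\tilde g$ is exact for one response. Let $L=1$, let $\psi$ be convex, and let $x$ have support $S$ and residual $r$. Then $x$ is a local minimum of $\psi(\Phi x)+\tilde g(|x|)$ in each of the following cases.

(b) The function $\tilde g$ is concave, $x$ is strictly stable, and $\|P_{S'}^\perp\Phi x\|^2+\lambda|S'|>\lambda|S|$ for all $S'\ne S$.

(c) The function $\tilde g$ is separable, $\Phi_S^Tr=0$, and
\begin{equation}\label{eq:sep}
|x_i|\,\|\phi_i\|>\sqrt\lambda\quad(i\in S),\qquad\quad|\phi_j^Tr|<\sqrt\lambda\,\|\phi_j\|\quad(j\notin S).
\end{equation}
\end{thm}

Theorems~\ref{thm:local} and \ref{thm:opt}(a) together describe the limit of exact Type II relaxation. Boundary cases aside, the penalty $g$ removes every unstable point, and no penalty that is exact for all $L$ removes a stable one. Part (b) shows what is gained by requiring exactness for only one response. A concave penalty can then remove a strictly stable point only if another subset represents its fit $\Phi x$ at no greater $\ell_0$ cost.

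Part (c) locates the weakness of separable penalties. Condition (\ref{eq:sep}) is the strict form of (\ref{eq:stable}) with $d_j(S)$ replaced by the larger number $\|\phi_j\|$. Separable exact penalties therefore retain all strictly stable points, and with correlated columns they can retain many more.

\textbf{\textit{A Single Cluster}}: Let $m\ge2$, $\epsilon=1/(4m)$, and $\phi_i=e_0+\epsilon e_i\in\R^{m+1}$. Use the Gaussian loss with $y=t\phi_1$, where $2\le t\epsilon/\sqrt\lambda\le3$ and $t$ avoids the finitely many degenerate values.

On any nonempty $S$ with $1\notin S$, the least squares coefficients all equal $t/(|S|+\epsilon^2)>\sqrt\lambda$. Off $S$ we have $|\phi_j^Tr|\le2t\epsilon^2<\sqrt\lambda$. Thus (\ref{eq:sep}) holds. Counting the global solution $te_1$, every separable exact relaxation has at least $2^{m-1}$ local minima.

However, whenever $1\notin S$ we have $d_1(S)\ge\epsilon$, and so $\phi_1^Tr=t\,d_1(S)^2>\sqrt\lambda\,d_1(S)$. A stable support must therefore contain the index $1$, and least squares then returns $te_1$. Hence $\cL_g$ has exactly one local minimum.

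\section{Classification with Correlated Features}\label{sec:class}

We now return to the logistic problem that motivated \cite{WW}. Let the rows $f_t$ of $\Phi$ be independent $\mathcal N(0,K)$ vectors, with $K\succ0$ and $m\ge2$. Given $\Phi$, let the labels be independent with $\Pr(y_t=1)=\sigma(f_t^Tx_0)$, where $\sigma(v)=1/(1+e^{-v})$. We use the loss (\ref{eq:logit}). Write $\|h\|_K^2\triangleq h^TKh$, and let $\delta_j(S)^2$ be the conditional variance of feature $j$ given the features in $S\setminus\{j\}$.

Guarantees for all local minima of a nonconvex penalized likelihood usually require lower bounds on restricted eigenvalues \cite{LW15,LW17}. These fail for tightly clustered features. The following condition compares $K$ with its own conditional variances instead.

\begin{defn}
\emph{Regular Designs:} For $B\ge2$, the pair $(K,x_0)$ is \emph{$B$-regular} if, for every $S$ and every $x$ supported in $S$,
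\begin{align}
\|x\|_K^2&\ge B^{-1}\sum_{i\in S}x_i^2\,\delta_i(S)^2,\label{eq:R1}\\
\|\bar x-x\|_K^2&\ge B^{-1}\sum_{j\notin S}\bar x_j^2\,\delta_j(S)^2\quad\text{whenever }|\bar x_j-x_{0j}|\le|x_{0j}|/B\text{ for all }j.\label{eq:R2}
\end{align}
\end{defn}

Condition (\ref{eq:R2}) prevents the true features from cancelling one another. It is a quantitative counterpart of the nonzero cluster sums in \cite[Theorem 2]{WW}, and is related to the submodularity ratio \cite{DK}.

\begin{prop}\label{prop:reg}
If $K^{-1}$ has non-positive off-diagonal entries and $x_0\ge0$, then $(K,x_0)$ is $2$-regular. Regularity is unchanged when features and their coefficients are rescaled reciprocally, including by negative factors. Replacing $K$ by $K'$ with $K\preceq K'\preceq tK$ multiplies $B$ by at most $t$.
\end{prop}

All well-conditioned designs are thus covered. With compatible signs, so are equicorrelated clusters of arbitrarily small angular spread, first-order autoregressive features, and random walks.

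\begin{thm}\label{thm:logit}
Let $(K,x_0)$ be $B$-regular, with $\|x_0\|_K\le1$ and support $S_0$ of size $k\ge1$. There is a constant $C_0$, depending only on $B$, with the following property. If $\lambda\ge C_0\log m$ and $n\ge C_0k\lambda$, then with probability at least $1-C_0/m$:

(a) Every local minimum $x$ of $\cL_g$ with $\cL_g(x)\le\cL_g(0)$ satisfies
\[
\|x\|_0\le C_0k,\qquad\|x-x_0\|_K^2\le C_0k\lambda/n .
\]

(b) If also $x_{0j}^2/[K^{-1}]_{jj}\ge C_0\lambda/n$ for all $j\in S_0$, then there is exactly one such local minimum. It is the maximum likelihood estimate on $S_0$, and it minimizes $\cL_0$.
\end{thm}

With $\lambda=C_0\log m$, the sample size is of order $k\log m$ and the error is of order $k\log m/n$. Neither involves the condition number of $K$. The proof combines Theorem~\ref{thm:local} with ideas from the analysis of greedy selection \cite{DK,FoBa}. In particular, the use of the sign structure of $K^{-1}$ to avoid condition numbers comes from \cite{KKMM}.

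Type I has no comparable guarantee, even if exactness is abandoned and the penalty is chosen after seeing the data.

\begin{thm}\label{thm:typeI}
There are absolute constants $c,C>0$ such that, for all large $n$, some $20$-regular pair with $m=\lceil\sqrt n\rceil$ and $k=2$ has both of the following properties.

(i) It satisfies all hypotheses of Theorem~\ref{thm:logit}, including that of part (b), with $\lambda=C_0\log m$.

(ii) With probability at least $1-C/m$, for every concave non-decreasing $p$ with $p(0)=0$, the cost $\psi(\Phi x)+\sum_ip(|x_i|)$ has a local minimum with value at most $\psi(0)$ and $\|x-x_0\|_K^2\ge c/\sqrt n$.
\end{thm}

This includes the $\ell_1$, $\ell_q$ ($q<1$), logarithmic, SCAD and MCP penalties under any tuning. On the same data, the only local minimum of $\cL_g$ at or below the null model has error $O(\log n/n)$. The lower bound adapts the argument of \cite{ZWJ} for least squares with separable penalties. Here it is carried out on a design for which a non-separable penalty provably succeeds.

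\section{Conclusion}

Type II penalties can reproduce the $\ell_0$ solution under general likelihoods, with exponentially fewer local minima than any separable exact relaxation. The best one penalizes the effective number of parameters, and the minima it leaves are those of stepwise selection. This is also a limit on the approach, since stable points can be poor when the true features cancel. Two questions remain. We have not identified the smallest penalty that is exact for a single response only, and our results describe the cost surface without bounding the running time of reweighted $\ell_1$ iterations.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:exact}}

\textbf{\textit{The Dual Formula}}: Let $S$ be the support of $a$. For $\beta\in[0,\infty)^S$, define the symmetric matrix $Q_\beta$ by
\[
y^TQ_\beta y=\min_{w\in\R^S}\ \|y-\Phi_Sw\|^2+\sum_{i\in S}\beta_iw_i^2 .
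\]
Then $0\preceq Q_\beta\preceq I$, and $Q_\beta$ is non-decreasing in $\beta$. If $\beta>0$, then $Q_\beta=\Sigma_\gamma^{-1}$, where $\gamma_i=1/\beta_i$ on $S$ and $\gamma_i=0$ elsewhere.

In (\ref{eq:dual}), the rows of $W$ outside $S$ vanish. The remaining constraints $\|w_i\|^2\le a_i^2$ hold strictly at $W=0$. By strong Lagrangian duality, the right side of (\ref{eq:dual}) equals
\begin{equation}\label{eq:beta}
\min_{\beta\in[0,\infty)^S}\ \sum_{i\in S}\beta_ia_i^2+\lambda(n-\tr Q_\beta),
\end{equation}
and this minimum is attained. Adding $\varepsilon$ to every $\beta_i$ raises the objective by at most $\varepsilon\|a\|^2$, so the infimum over $\beta>0$ has the same value. Since $D$ is continuous and non-decreasing, we may also let $\gamma_j\downarrow0$ off $S$ in (\ref{eq:g}). Thus (\ref{eq:beta}) equals $g(a)$, which proves (\ref{eq:dual}).

The constraints in (\ref{eq:dual}) are jointly convex in $(W,a)$. The feasible set for $W$ is compact, and grows continuously with $a$. So $g$ is concave, non-decreasing and continuous, with $g(0)=0$. The bound $g(a)\le\lambda\|a\|_0$ is a special case of the next lemma.

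\begin{lem}\label{lem:bounds}
For every $S$ and $a$,
\begin{equation}\label{eq:up}
g(a)\le\lambda|S|+2\sqrt\lambda\sum_{j\notin S}d_j(S)a_j .
\end{equation}
If $S$ is independent and $a_id_i(S)\ge\sqrt\lambda$ for all $i\in S$, then also
\begin{equation}\label{eq:low}
g(a)\ge\lambda|S|+2\sqrt\lambda\sum_{j\notin S}d_j(S)a_j-\Big(\sum_{j\notin S}\|\phi_j\|a_j\Big)^2 .
\end{equation}
\end{lem}

\begin{proof}
For any $W$ feasible in (\ref{eq:dual}),
\[
\|\sqrt\lambda I-\Phi W\|^2\ge\Big\|\sqrt\lambda P_S^\perp-\sum_{j\notin S}P_S^\perp\phi_jw_j\Big\|^2\ge\lambda(n-|S|)-2\sqrt\lambda\sum_{j\notin S}d_j(S)a_j .
\]
This gives (\ref{eq:up}). For (\ref{eq:low}), let $u_j=P_S^\perp\phi_j/d_j(S)$ for $j\notin S$, with $u_j=0$ if $d_j(S)=0$. Choose $w_j=a_ju_j^T$ off $S$, and $W_S=\sqrt\lambda\,G_S^{-1}\Phi_S^T$. Row $i$ of $W_S$ has norm $\sqrt\lambda/d_i(S)\le a_i$, so $W$ is feasible. Moreover
\[
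\sqrt\lambda I-\Phi W=\sqrt\lambda P_S^\perp-\sum_{j\notin S}a_j\phi_ju_j^T .
\]
Expanding the squared norm gives (\ref{eq:low}).
\end{proof}

\textbf{\textit{The Mixture Identity}}: Expansion in principal minors gives $\det\Sigma_\gamma=\sum_S\det G_S\prod_{i\in S}\gamma_i$. So $p_\gamma$ is a probability distribution on independent sets. Now append a column $y$ with unit variance to the dictionary. The determinant lemma and the same expansion give
\[
\det\Sigma_\gamma\,\big(1+y^T\Sigma_\gamma^{-1}y\big)=\det(\Sigma_\gamma+yy^T)=\sum_S\big(1+\|P_S^\perp y\|^2\big)\det G_S\prod_{i\in S}\gamma_i .
\]
Hence $\Sigma_\gamma^{-1}=\sum_Sp_\gamma(S)P_S^\perp$. Taking traces gives $D(\gamma)=\sum_Sp_\gamma(S)|S|$, and (\ref{eq:mix}) follows.

\textbf{\textit{Exactness}}: Fix $X$ and put
\begin{equation}\label{eq:pseudo}
R=R(\Phi X),\quad Y=\Phi X+R,\quad b_0=\psi(\Phi X)-\|R\|^2,\quad J(S)=b_0+\|P_S^\perp Y\|^2+\lambda|S|.
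\end{equation}
For the Gaussian loss, this $Y$ is the observed data. Inequality (\ref{eq:curv}) says that $\psi(V)\le b_0+\|Y-V\|^2$, with equality at $V=\Phi X$. For every $\gamma>0$, it follows that
\[
\psi(\Phi X)+\sum_i\frac{\|x_i\|^2}{\gamma_i}+\lambda D(\gamma)\ge b_0+\tr(Y^T\Sigma_\gamma^{-1}Y)+\lambda D(\gamma)=\sum_Sp_\gamma(S)J(S).
\]
Thus $\cL_g(X)\ge\min_SJ(S)$. The least squares fit $X'$ of $Y$ on a minimizing $S$ has $\cL_0(X')\le J(S)$, which proves (b). \qed

\section{Proof of Theorem \ref{thm:local}}

At a stable point with support $S$, Lemma~\ref{lem:bounds} gives $g(|X|)=\lambda|S|$.

\textbf{\textit{Part (a)}}: Let $X'$ be near a strictly stable $X$, and put $a'=|X'|$. Then (\ref{eq:low}) applies to $a'$. Convexity of $\psi$ and $\Phi_S^TR=0$ give
\begin{equation}\label{eq:suff}
\cL_g(X')-\cL_g(X)\ge2\sum_{j\notin S}\big(\sqrt\lambda\,d_j(S)-\|\phi_j^TR\|\big)a'_j-\Big(\sum_{j\notin S}\|\phi_j\|a_j'\Big)^2 .
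\end{equation}
All the linear coefficients are positive, so the right side is non-negative near $X$.

\textbf{\textit{Part (b)}}: Let $X$ be a local minimum with support $S$. Let $\beta$ attain (\ref{eq:beta}) for $a=|X|$, and use the notation (\ref{eq:pseudo}). For $X'$ with support $S$ and any $\beta'\ge0$,
\begin{equation}\label{eq:M}
\cL_g(X')\le M(X',\beta')\triangleq b_0+\|Y-\Phi X'\|^2+\sum_{i\in S}\beta_i'\|x_i'\|^2+\lambda(n-\tr Q_{\beta'}),
\end{equation}
with equality at $(X,\beta)$. So $(X,\beta)$ is a local minimum of $M$. Stationarity in $X$ gives
\begin{equation}\label{eq:stat}
\phi_i^TR=\beta_ix_i\qquad(i\in S).
\end{equation}

Let $Z=\{i\in S:\beta_i=0\}$. The matrix $Q_\beta$ vanishes on the range of $\Phi_Z$, so $g(|X|)\ge\lambda\operatorname{rank}\Phi_Z$. As $g(|X|)<\lambda\rho(\Phi)$, the set $Z$ is independent. Hence $G_S+\diag(\beta)\succ0$.

For $\beta'$ near $\beta$, the quadratic $M(\cdot,\beta')$ therefore has a unique minimizer $X(\beta')$. It is continuous in $\beta'$, and $X(\beta)=X$. It follows that $\beta$ locally minimizes
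\begin{equation}\label{eq:ratio}
M(X(\beta'),\beta')=\frac{\sum_{A\subseteq S}J(A)\det G_A\prod_{i\in S\setminus A}\beta_i'}{\sum_{A\subseteq S}\det G_A\prod_{i\in S\setminus A}\beta_i'} .
\end{equation}
For $\beta'>0$, this formula is (\ref{eq:mix}) with $\gamma_i=1/\beta'_i$ on $S$ and $\gamma_i=0$ elsewhere. It extends by continuity because the denominator is $\det(G_S+\diag(\beta'))>0$.

Suppose that $Z\ne S$, and keep $\beta'_Z=0$. The polynomial
\[
\sum_{Z\subseteq A\subseteq S}\big(J(A)-\cL_g(X)\big)\det G_A\prod_{i\in S\setminus A}\beta_i'
\]
then has an interior local minimum of value zero at $\beta_{S\setminus Z}$. It is affine in each variable, hence harmonic, and so it vanishes identically. Consequently (\ref{eq:ratio}) is constant on this face, and $J(A)=\cL_g(X)$ for every independent $A$ with $Z\subseteq A\subseteq S$.

Choose $i\in S\setminus Z$. By (\ref{eq:stat}), $\phi_i^TR\ne0$ while $\Phi_Z^TR=0$. So $Z\cup\{i\}$ is independent, and $J(Z)=J(Z\cup\{i\})$. This contradicts nondegeneracy in the Gaussian case.

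If instead (\ref{eq:curv}) is strict, change $\beta_i$ slightly to obtain $\beta'$, and let $X'=X(\beta')$. We claim that $\Phi X'\ne\Phi X$. Otherwise stationarity gives $\beta'_lx'_l=\phi_l^TR=\beta_lx_l$ for all $l\in S$. Then $X'-X$ is nonzero and supported in the independent set $Z\cup\{i\}$, which contradicts $\Phi X'=\Phi X$. Therefore (\ref{eq:M}) is strict at $X'$, and
\[
\cL_g(X')<M(X',\beta')=\cL_g(X).
\]
This contradicts local minimality.

We conclude that $Z=S$. So $S$ is independent, $\Phi_S^TR=0$, and $g(|X|)=\lambda|S|$. Also
\[
n-\tr Q_{\beta'}=\tr\big[G_S(G_S+\diag(\beta'))^{-1}\big].
\]
Since $\beta=0$ minimizes (\ref{eq:beta}), differentiating in $\beta_i$ gives $\|x_i\|^2\ge\lambda[G_S^{-1}]_{ii}$. This is the first condition in (\ref{eq:stable}).

For the second, take $j\notin S$ and set row $j$ equal to $t\,\phi_j^TR$ with $t\downarrow0$. By (\ref{eq:up}), the cost changes by at most
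\[
2t\,\|\phi_j^TR\|\big(\sqrt\lambda\,d_j(S)-\|\phi_j^TR\|\big)+o(t).
\]
Local minimality gives the required inequality. \qed

\section{Proof of Theorem \ref{thm:opt}}

Let $V_0(Y)$ and $\tilde V(Y)$ be the minimum Gaussian costs under the penalties $\lambda\|X\|_0$ and $\tilde g(|X|)$. Both $V_0(Y)-\|Y\|^2$ and $\tilde V(Y)-\|Y\|^2$ are finite concave functions of $Y$. At each $Y$ they share the supergradient $-2\Phi X$, where $X$ is an $\ell_0$ minimizer. They are locally Lipschitz with equal gradients almost everywhere, so they differ by a constant. Both vanish at $Y=0$. Therefore
\begin{equation}\label{eq:env}
\tilde g(|X|)\ge V_0(Y)-\|Y-\Phi X\|^2\quad\text{for all }X,Y,
\end{equation}
with equality when $X$ is an $\ell_0$ minimizer for $Y$.

\textbf{\textit{Part (a)}}: Given $a$, let $W$ attain (\ref{eq:dual}) and put $b_i=(a_i^2-\|w_i\|^2)^{1/2}$. Take
\[
\hat X=[\,W,\ b\,],\qquad\hat Y=[\,\sqrt\lambda I,\ \Phi b\,].
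\]
Then $|\hat X|=a$. Every $S$ satisfies $\|P_S^\perp\hat Y\|^2\ge\lambda(n-|S|)$, so $V_0(\hat Y)\ge\lambda n$. By (\ref{eq:env}),
\[
\tilde g(a)\ge\lambda n-\|\sqrt\lambda I-\Phi W\|^2=g(a).
\]

Now let $a=|X|$ for a stable $X$ with support $S$. We may take $W_S=\sqrt\lambda\,G_S^{-1}\Phi_S^T$, as in Lemma~\ref{lem:bounds}. The $\ell_0$ cost of $\hat X$ is then $\lambda(n-|S|)+\lambda|S|=\lambda n$, so $\hat X$ is a minimizer for $\hat Y$. Hence $\tilde g(a)=g(a)$. The cost with penalty $\tilde g$ thus lies above $\cL_g$ and touches it at $X$, which proves the claim about local minima.

\textbf{\textit{Part (b)}}: Put $a=|x|$. The finitely many strict inequalities in the hypothesis persist for all $x'$ near $x$ that are supported in $S$. Each such $x'$ is an $\ell_0$ minimizer for $y=\Phi x'$. By (\ref{eq:env}), $\tilde g=\lambda|S|$ on a neighborhood of $a$ in $\R^S$.

For $j\notin S$, strict stability gives $d_j(S)>0$. Let $u_j=P_S^\perp\phi_j/d_j(S)$, and take $y=T\Phi x+\sqrt\lambda u_j$. The subset $S$ costs $\lambda(|S|+1)$, and larger subsets cost at least as much. For every other $S'$, the hypothesis gives $P_{S'}^\perp\Phi x\ne0$, so its cost diverges with $T$. Fix $T$ large enough that $V_0(y)=\lambda(|S|+1)$ for all $j\notin S$. Applying (\ref{eq:env}) at $Tx+\tau e_j$ gives, for all $\tau\ge0$,
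\[
\tilde g(Ta+\tau e_j)\ge\lambda|S|+2\sqrt\lambda\,d_j(S)\tau-\tau^2\|\phi_j\|^2 .
\]

Fix a small $\theta>0$. For $a'$ near $a$ with $\tau=\sum_{j\notin S}a_j'>0$, write
\[
a'=(1-\theta)\,\frac{a_S'-\theta Ta}{1-\theta}+\theta\sum_{j\notin S}\frac{a_j'}{\tau}\Big(Ta+\frac\tau\theta e_j\Big).
\]
The first point lies in the neighborhood where $\tilde g=\lambda|S|$. Concavity therefore yields
\[
\tilde g(a')\ge\lambda|S|+2\sqrt\lambda\sum_{j\notin S}d_j(S)a_j'-O(\tau^2).
\]
This also holds when $\tau=0$. We conclude as in (\ref{eq:suff}).

\textbf{\textit{Part (c)}}: Write $\tilde g(a)=\sum_ip_i(a_i)$ with $p_i(0)=0$. Apply (\ref{eq:env}) at $\tau e_i$ with $y=\max\{\tau,\sqrt\lambda/\|\phi_i\|\}\,\phi_i$, for which $V_0(y)=\lambda$. This gives
\[
p_i(\tau)\ge\lambda-\big(\sqrt\lambda-\tau\|\phi_i\|\big)_+^2 ,
\]
with equality if $\tau\|\phi_i\|\ge\sqrt\lambda$. Near $x$, the penalty is thus constant in the coordinates of $S$. In each other coordinate it is at least $2\sqrt\lambda\|\phi_j\|a_j'-\|\phi_j\|^2a_j'^2$. Using (\ref{eq:sep}), we again conclude as in (\ref{eq:suff}). \qed

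\section{Proof of Proposition \ref{prop:reg}}

Let $\Theta=(K_{SS})^{-1}$, and let $\Delta$ be its diagonal part, so that $\Delta_{ii}=\delta_i(S)^{-2}$. Then (\ref{eq:R1}) is equivalent to $\Theta\preceq B\Delta$.

Positive definite matrices with non-positive off-diagonal entries have entrywise non-negative inverses. This class is closed under principal submatrices and Schur complements \cite{BP}. Since $\Theta$ is a Schur complement of $K^{-1}$, we have $\Theta=\Delta-A$ with $A\ge0$ entrywise. Using $\Theta\succ0$ at the vector $|h|$,
\[
h^T\Theta h\le h^T\Delta h+|h|^TA|h|\le2h^T\Delta h .
\]
This proves (\ref{eq:R1}).

The conditional covariance of the features outside $S$ is $K^{S}=([K^{-1}]_{S^cS^c})^{-1}$, which is entrywise non-negative. For $\bar x\ge0$ and $x$ supported in $S$,
\[
\|\bar x-x\|_K^2\ge\bar x_{S^c}^TK^S\bar x_{S^c}\ge\sum_{j\notin S}\bar x_j^2\delta_j(S)^2 .
\]
This proves (\ref{eq:R2}).

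Both conditions are invariant under reciprocal rescaling. Passing from $K$ to $K'$ does not decrease their left sides, and multiplies each conditional variance by at most $t$. \qed

\section{Proof of Theorem \ref{thm:logit}}

Constants $c,C>0$ may change between lines. They depend only on $B$, and $C_0$ is chosen large in terms of them. We use three standard bounds \cite{Ver}, each valid with probability at least $1-e^{-t}$ for $t\ge1$.
\begin{itemize}
\item[(F1)] An $n\times s$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt s+\sqrt{2t}$.
\item[(F2)] Over a class of sets of VC dimension $v$, the frequencies in $n$ independent samples differ from the probabilities by at most $C\sqrt{(v+t)/n}$.
\item[(F3)] Let $z\in\R^N$ have independent centered entries bounded by $4$, or be uniform on the sphere of radius $\sqrt N$. A fixed orthogonal projector $P$ of rank $q$ satisfies $\|Pz\|^2\le C(q+t)$.
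\end{itemize}
The residual is $r(x)=4(y-\sigma(\Phi x))$. Write $r_0=r(x_0)$, and note that $\psi\ge0$ and $\psi(0)\le6n$. Put $s=\lceil6n/\lambda\rceil+k$, so that $s\log m\le8n/C_0$.

\textbf{\textit{Step 1: Design and Noise}}: Apply (F1) and (F2) to the whitened features on each support of size at most $s$, and take a union bound. Unions of two half-spaces in $\R^s$ have VC dimension $O(s)$, and a standard normal exceeds $1/2$ in magnitude with probability above $0.6$. So, with probability at least $1-Ce^{-cn}$, every $s$-sparse $h$ has $\|\Phi h\|^2\le2n\|h\|_K^2$, and at least $n/2$ entries of $\Phi h$ have magnitude at least $\|h\|_K/2$. In particular,
\begin{equation}\label{eq:dd}
d_j(S)^2\le2n\,\delta_j(S)^2\qquad\text{when }|S\cup\{j\}|\le s .
\end{equation}
Next apply (F3) conditionally on $\Phi$ and take a union bound. With probability at least $1-C/m$,
\begin{equation}\label{eq:noise}
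\|P_Ur_0\|^2\le C|U|\log m\ \text{ for all }U,\qquad\|P_{S_0}r_0\|^2\le C(k+\log m).
\end{equation}
We work on these events.

\textbf{\textit{Step 2: Curvature}}: Let $x$ and $\bar x$ have joint support of size at most $s$ and $K$-norms at most $\tau$. Put $h=x-\bar x$. At most $n/8$ entries of each of $\Phi x$ and $\Phi\bar x$ exceed $4\tau$ in magnitude. So at least $n/4$ rows have both values in $[-4\tau,4\tau]$ and differ by at least $\|h\|_K/2$. Since $\sigma'$ is bounded below on that interval, there is $c_\tau>0$ with
\begin{equation}\label{eq:rsc}
\langle r(\bar x)-r(x),\Phi h\rangle\ge c_\tau n\|h\|_K^2,\qquad
\psi(\Phi x)-\psi(\Phi\bar x)+2\langle r(\bar x),\Phi h\rangle\ge c_\tau n\|h\|_K^2 .
\end{equation}

Take $\bar x=x_0$ and $\|h\|_K=1$, so that $\tau=2$ is admissible. By (\ref{eq:noise}) and (\ref{eq:rsc}),
\[
\psi(\Phi x)-\psi(\Phi x_0)\ge cn-C\sqrt{ns\log m}\ge cn/2 .
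\]
By convexity, this difference is at least $cn\|h\|_K/2$ whenever $\|h\|_K\ge1$. Hence $\psi(\Phi x)\le\psi(0)$ forces $\|x\|_K\le C$, provided the joint support of $x$ and $x_0$ has size at most $s$. For such points we may use (\ref{eq:rsc}) with a fixed constant.

It follows that $\cL_0$ attains its minimum. The maximum likelihood estimate $x^*$ on $S_0$ also exists and is unique. Since $\Phi_{S_0}^Tr(x^*)=0$, (\ref{eq:noise}) and (\ref{eq:rsc}) give
\begin{equation}\label{eq:mle}
\|x^*-x_0\|_K^2\le C(k+\log m)/n .
\end{equation}

\textbf{\textit{Step 3: Consequences of Stability}}: Let $x$ be a local minimum with $\cL_g(x)\le\psi(0)$. Then $g(|x|)\le6n<\lambda n$, and $\rho(\Phi)\ge n$ almost surely. By Theorem~\ref{thm:local}, $x$ is stable, and its support $S$ has size at most $6n/\lambda$. Put
\[
U=S\cup S_0,\qquad F=S\setminus S_0,\qquad T=S_0\setminus S .
\]
Let $\bar x\in\{x_0,x^*\}$ satisfy $|\bar x_j-x_{0j}|\le|x_{0j}|/B$ for all $j$, and put $h=x-\bar x$.

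We first use the condition on excluded features. By $\Phi_S^Tr(x)=0$ together with (\ref{eq:rsc}), (\ref{eq:stable}) and (\ref{eq:dd}),
\begin{align*}
cn\|h\|_K^2&\le\langle r(\bar x),\Phi h\rangle+\sum_{j\in T}\bar x_j\phi_j^Tr(x)\\
&\le\sqrt{2n}\,\|P_Ur(\bar x)\|\,\|h\|_K+\sqrt{2n\lambda}\sum_{j\in T}|\bar x_j|\delta_j(S).
\end{align*}
By Cauchy--Schwarz and (\ref{eq:R2}), the last sum is at most $\sqrt{B|T|}\,\|h\|_K$. Thus
\begin{equation}\label{eq:add}
n\|h\|_K^2\le C\big(\|P_Ur(\bar x)\|^2+\lambda|T|\big).
\end{equation}

We next use the condition on included features. Let $\Theta=(K_{UU})^{-1}$, with diagonal part $\Delta$. Then $(K_{SS})^{-1}=\Theta_{SS}-E$, where $E=\Theta_{ST}\Theta_{TT}^{-1}\Theta_{TS}$ has rank at most $|T|$. By (\ref{eq:R1}),
\[
0\preceq E\preceq\Theta_{SS}\preceq B\Delta_{SS},\qquad\text{so}\qquad\sum_{i\in S}E_{ii}/\Theta_{ii}\le B|T| .
\]
Hence all but at most $2B|T|$ indices $i\in S$ satisfy $\delta_i(U)^2\ge\delta_i(S)^2/2$. For such an index in $F$ we have $h_i=x_i$, so (\ref{eq:stable}) and (\ref{eq:dd}) give $h_i^2\delta_i(U)^2\ge\lambda/(4n)$. Applying (\ref{eq:R1}) to $h$ on $U$ yields
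\begin{equation}\label{eq:drop}
\lambda|F|\le2B\lambda|T|+4Bn\|h\|_K^2 .
\end{equation}

\textbf{\textit{Step 4: Part (a)}}: Take $\bar x=x_0$. By (\ref{eq:noise}) and (\ref{eq:add}), $n\|h\|_K^2\le C(\lambda k+|F|\log m)$. Substitute (\ref{eq:drop}) and use $\log m/\lambda\le1/C_0$ to absorb the term in $\|h\|_K^2$. This gives $n\|h\|_K^2\le C\lambda k$, and then $|F|\le Ck$.

\textbf{\textit{Step 5: Part (b)}}: We need two further properties of $x^*$, each holding outside an event of probability $C/m$. The first is
\begin{equation}\label{eq:oracle}
\|P_Ur(x^*)\|^2\le C\,|U\setminus S_0|\log m\qquad\text{for all }U\supseteq S_0\text{ with }|U|\le s .
\end{equation}
To prove it, condition on $(\Phi_{S_0},y)$. Then $r(x^*)$ is a fixed vector in the range of $P_{S_0}^\perp$, with squared norm at most $16n$. That range has dimension $n-k\ge n/2$. The labels depend on the design only through $\Phi_{S_0}$. Therefore the range of $P_{S_0}^\perp\Phi_{U\setminus S_0}$ is a uniformly random subspace of it, of dimension $|U\setminus S_0|$. Now (F3) and a union bound give (\ref{eq:oracle}).

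The second property is
\begin{equation}\label{eq:coord}
|x_j^*-x_{0j}|\le|x_{0j}|/B\qquad(j\in S_0).
\end{equation}
Work in $\R^{S_0}$ and put $H=K_{S_0S_0}$. In the coordinates $H^{1/2}x$, the law of the data is invariant under orthogonal maps fixing $H^{1/2}x_0$, and the maximum likelihood estimate is equivariant. So
\[
x^*-x_0=b_1x_0+b_2H^{-1/2}\zeta,\qquad b_1^2\|x_0\|_K^2+b_2^2=\|x^*-x_0\|_K^2,
\]
where $\zeta$ is a uniform unit vector orthogonal to $H^{1/2}x_0$. When $k=1$ the second term is absent.

By (\ref{eq:R1}) and the signal strength condition, $\|x_0\|_K^2\ge C_0k\lambda/(Bn)$. So (\ref{eq:mle}) gives $|b_1|\le1/(2B)$. By (F3), all $j\in S_0$ satisfy
\[
(H^{-1/2}\zeta)_j^2\le[H^{-1}]_{jj}\min\{1,\ C\log m/k\}.
\]
Combining this with (\ref{eq:mle}) and $[H^{-1}]_{jj}\le[K^{-1}]_{jj}$,
\[
b_2^2(H^{-1/2}\zeta)_j^2\le C[K^{-1}]_{jj}\log m/n\le x_{0j}^2/(4B^2).
\]
This proves (\ref{eq:coord}).

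We may now take $\bar x=x^*$ in Step 3. Combining (\ref{eq:add}), (\ref{eq:drop}) and (\ref{eq:oracle}) as in Step 4 gives
\[
n\|h\|_K^2\le C\lambda|T|,\qquad|F|\le C|T| .
\]
On the other hand, (\ref{eq:R1}), (\ref{eq:coord}) and $\delta_j(U)^2\ge1/[K^{-1}]_{jj}$ give
\[
n\|h\|_K^2\ge\frac nB\sum_{j\in T}(x_j^*)^2\delta_j(U)^2\ge\frac{C_0\lambda|T|}{4B}.
\]
For large $C_0$ this forces $T=\emptyset$. Then $F=\emptyset$ and $x=x^*$. Finally, a minimizer of $\cL_0$ exists by Step 2, and it minimizes $\cL_g$ by Theorem~\ref{thm:exact}. It must therefore equal $x^*$. \qed

\section{Proof of Theorem \ref{thm:typeI}}

Let the first two features be $u+\epsilon v$ and $u-\epsilon v$. Here $u$, $v$ and the other $m-2$ features are independent standard normals. Take $x_0=(2/3,-1/3,0,\dots,0)$ and $\epsilon=c_2n^{-1/4}$, with $c_2\le1$ fixed below. Then
\begin{equation}\label{eq:Knorm}
\|x-x_0\|_K^2=\big(x_1+x_2-\tfrac13\big)^2+\epsilon^2(x_1-x_2-1)^2+\sum_{j\ge3}x_j^2 .
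\end{equation}

\textbf{\textit{Part (i)}}: The matrix $K^{-1}$ has non-positive off-diagonal entries, so (\ref{eq:R1}) holds by the proof of Proposition~\ref{prop:reg}. If $S$ meets $\{1,2\}$, the sum in (\ref{eq:R2}) has at most one nonzero term, and the inequality follows from the definition of $\delta_j(S)$. Otherwise, with $B=20$, its left side is at least $(\frac13-\frac1{20})^2>0.08$. Its right side is at most $\frac2{20}\cdot\frac59\cdot(1.05)^2<0.07$.

For large $n$ we also have $\|x_0\|_K\le1$ and $n\ge2C_0\lambda$. Finally, $1/[K^{-1}]_{jj}\ge\epsilon^2$ for $j=1,2$, and $\epsilon^2\gg\lambda/n$. This verifies all the hypotheses.

\textbf{\textit{Part (ii)}}: Here $s\ge m$, so Steps 1 and 2 of the previous proof apply to all vectors. In particular, $\{x:\psi(\Phi x)\le\psi(0)\}$ is bounded. The Type I cost is lower semicontinuous, so it attains its minimum on any closed set containing $0$.

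Let $P$ project onto the range of $\Phi$, and put $N=\{3,\dots,m\}$. At least $7n/8$ entries of $\Phi x_0$ lie in $[-4,4]$, so $\|r_0\|^2\ge cn$. Also $\Phi_N$ is a standard Gaussian matrix independent of $r_0$. By (F3) and chi-squared concentration, outside a further event of probability $Ce^{-cm}$,
\[
\|Pr_0\|^2\le Cm,\qquad\|\Phi_N^Tr_0\|\ge c_1\sqrt{mn},
\]
for an absolute constant $c_1>0$. We also have
\[
\|r(x)-r_0\|\le\|\Phi(x-x_0)\|\le\sqrt{2n}\,\|x-x_0\|_K .
\]
None of these events depends on $p$. Let $\omega=\lim_{t\downarrow0}p(t)/t\in[0,\infty]$. If $\omega$ is finite, then $p$ is $\omega$-Lipschitz.

\emph{Case 1: $\omega\le c_1\sqrt n$.} A global minimizer $x$ satisfies $2|\phi_j^Tr(x)|\le\omega$ for every $j$. Since $\Phi_N$ has operator norm at most $\sqrt{2n}$,
\[
\tfrac12c_1\sqrt{mn}\le\|\Phi_N^T(r_0-r(x))\|\le2n\|x-x_0\|_K .
\]
Thus $\|x-x_0\|_K^2\ge cm/n\ge c/\sqrt n$.

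\emph{Case 2: $\omega>c_1\sqrt n$.} Let $\hat x$ minimize the cost over the closed set $\{x_1x_2\ge0\}$, and put $\eta=\|\hat x-x_0\|_K$. The cost of $\hat x$ is at most $\psi(0)$. On this set $|x_1-x_2|\le|x_1+x_2|$. Considering whether $|\hat x_1+\hat x_2|$ exceeds $2/3$, we obtain from (\ref{eq:Knorm}) that
\[
\eta^2\ge\epsilon^2/9=c_2^2/(9\sqrt n).
\]
It remains to show that $\hat x$ is an unconstrained local minimum. We claim that
\begin{equation}\label{eq:slope}
2\,|(\phi_1-\phi_2)^Tr(\hat x)|<\omega .
\end{equation}
This is clear if $\omega=\infty$. Otherwise compare $\hat x$ with $e_1/3$. By subadditivity of $p$ and (\ref{eq:Knorm}),
\[
\sum_ip(|\hat x_i|)\ge p(|\hat x_1+\hat x_2|)\ge p(1/3)-\omega\eta .
\]
By (\ref{eq:curv}) and $n\epsilon^2\le m$, we have $\psi(\phi_1/3)-\psi(\Phi x_0)\le Cm$. The optimality of $\hat x$ and (\ref{eq:rsc}) now give
\[
cn\eta^2-C\sqrt{mn}\,\eta\le Cm+\omega\eta,\qquad\text{so}\qquad n\eta\le C(\sqrt{mn}+\omega).
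\]
Since $\|\phi_1-\phi_2\|\le C\epsilon\sqrt n$,
\[
2\,|(\phi_1-\phi_2)^Tr(\hat x)|\le C\epsilon\sqrt n\,\big(\sqrt m+\sqrt n\,\eta\big)\le C\epsilon(\sqrt{mn}+\omega)\le C(c_2/c_1+\epsilon)\,\omega .
\]
These constants do not depend on $c_2$. A small $c_2$ therefore gives (\ref{eq:slope}) for large $n$.

Now let $x$ approach $\hat x$ with $x_1x_2<0$. Then $t=\min\{|x_1|,|x_2|\}$ tends to zero. Move both coordinates toward zero by $t$, which produces a point of $\{x_1x_2\ge0\}$. The penalty falls by at least $p(t)$, while the loss rises by at most
\[
\big(2|(\phi_1-\phi_2)^Tr(\hat x)|+o(1)\big)\,t .
\]
By (\ref{eq:slope}), the move lowers the cost once $x$ is close enough to $\hat x$. So the cost at $x$ is at least the cost at $\hat x$, and $\hat x$ is a local minimum. \qed

\end{document}
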